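# Why Pruning Is Enough to Make Turing's Unorganised Machines Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1948, Turing introduced B-type unorganised machines: randomly wired networks of two-input NAND units whose connections can be switched off. He asserted, without giving a proof, that a large enough machine of this kind can be made into a universal machine with any given storage capacity. We prove his claim with optimal bounds on storage and speed. With the correction of Turing's switch due to Copeland and Proudfoot, a random machine with $N$ units can, with high probability, be pruned to run a given Turing machine on $\Omega(N)$ tape cells, with constant slowdown and logarithmic latency. It can also be pruned to run every synchronous circuit with $cN/\log N$ cells, which no wiring can improve by more than a constant factor. Both results hold if each connection is only present with probability $p>1/2$, and the constant $1/2$ is sharp. For Turing's uncorrected switch, the capacity of a random machine is $\Theta(\log N)$. Our construction adapts the blocks of neuron copies by which Gadhikar, Mukherjee and Burkholz explain the expressiveness of random masks.

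## 1 Introduction

A network that was wired at random may already contain the computation we want, so that it only remains to remove the other connections. This idea is now associated with strong lottery tickets (Malach et al., 2020), but it is much older. Turing (1948) modelled the infant cortex by identical units that choose their two inputs at random, and he modelled education by the switching of connections. He wrote that

> "with a B-type unorganised machine with sufficient units one can find initial conditions which will make it into a universal machine with a given storage capacity."

He added that a formal proof "might be of some interest", but did not give one. We know of no later proof for random wiring. Is the claim true, and what does it cost to use a random machine in place of a designed one?

The main obstacle is feedback. The finite control of a computer consists of short, interlocking loops, and a random network of in-degree two contains no such structure. If each gate is assigned to one unit, the wires must be stretched to length $\Omega(\log N)$. The machine then becomes slower as it grows.

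Gadhikar et al. (2023) deal with missing edges in a different way. They represent a target neuron by a block of copies and only ask that each copy receives an edge from *some* copy of each predecessor. We apply this principle to networks with feedback. A loop of the target then has to return to the same block, but not to the same unit, so no short cycle is needed. In our universal machine, the finite control is copied $\Theta(N)$ times. Deeper parts of the memory are slower and have geometrically fewer copies, which lets all blocks fit into $N$ units.

**Contributions**

1. We prove that a random B-type machine contains a given circuit with constant slowdown whenever the circuit's wire delays satisfy a Kraft-type inequality (Theorem 2.1).
2. We deduce that one random machine can be pruned to every synchronous circuit with $s\le cN/\log N$ cells, with slowdown $O(\log s)$. The size bound is optimal (Theorems 2.2 and 2.3).
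3. We prove Turing's claim with linear storage and constant slowdown, for every connection density $p>1/2$. Below $1/2$, only logarithmic storage is possible (Theorems 2.5 and 2.6).
4. We show that the claim also holds for Turing's original switch if the data are supplied through the initial state, but that it then requires exponentially many units (Theorem 2.7).

### 1.1 Related Work

Copeland and Proudfoot (1996) drew attention to Turing's claim. They noticed that his switch inverts the signal, which prevents the networks from computing XOR, and proposed placing two switches in series. Teuscher (2002) builds logic from several repaired variants and trains such networks experimentally. Universality has also been proved for many networks with designed wiring (see Ríos-Wilson and Theyssier, 2022; Norton, 2026). These results do not show that a randomly drawn wiring suffices.

Gadhikar et al. (2023), building on Burkholz (2022), prove that a layered network with a random mask can represent any sufficiently narrow target. Their blocks of copies form what is known as a graph fibration (Boldi and Vigna, 2002). Bundles of copies also appear in von Neumann (1956), as protection against noise. The existence proof of Gadhikar et al. proceeds backwards through independent layers and needs at least logarithmic in-degree. Our source has in-degree two, and both source and target contain cycles. We therefore replace the backward pass by a fixed-point argument that discards unsupported copies.

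To reserve disjoint paths, we use the tree embedding method of Friedman and Pippenger (1987), together with the roll-back step that goes back to Johannsen and was developed by Draganić et al. (2020). Directed and coloured versions are due to Glock et al. (2023) and Lund and Xu (2025). These methods embed subdivisions, in which each vertex has one image and the paths have logarithmic length. On their own, they cannot give constant slowdown.

Our memory uses levels of doubling size, as in Hennie and Stearns (1966) and Pippenger and Fischer (1979). Stacks made of logarithmically many delay lines are known in optical networking (Wang et al., 2011). We prove the versions of the tree lemma and the stack that we need, and claim no novelty for these two tools.

## 2 Expressiveness of Unorganised Machines

We first give a general condition under which a random machine contains a target circuit. We then design a universal machine that meets it. All statements concern the existence of a mask; we do not analyse a training rule.

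**Background and Notation.** Logarithms have base 2, and $h=\lceil\log N\rceil$. "With high probability" (whp) means with probability tending to 1 as $N\to\infty$. We assume throughout that $N$ is sufficiently large.

**B-type Machines.** The source $B(N,p)$ has $N$ units with two input terminals each. Independently, each terminal is intact with probability $p$, in which case it is attached to a uniformly random unit. Turing's case is $p=1$. A *mask* is a set of intact terminals. Under a mask, the states $x_v\in\{0,1\}$ evolve in discrete *moments* by

$$x_v(\tau+1)=\neg\bigwedge_{u}x_u(\tau),\tag{1}$$

where $u$ ranges over the units attached to those terminals of $v$ that belong to the mask. The empty conjunction is 1.

This is the corrected switch, which either passes a signal or replaces it by 1. A fixed delay inside every switch only rescales time. Turing stores the switch settings in the initial condition, so his "initial conditions" consist of our mask and our initial state.

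Consider a process that turns input bits $u_1,u_2,\dots$ into output bits $o_1,o_2,\dots$. The source *simulates* it with *period* $\Lambda$ and *latency* $\kappa\ge0$ if there are a mask, an initial state, an input unit and an output unit with the following property. Whenever the input unit is held at $u_t$ during the moments $\Lambda(t-1)<\tau\le\Lambda t$ for each $t\ge1$, the output unit shows $o_t$ at moment $\Lambda t+\kappa$. With several streams, each has its own unit. There is no bound on the running time.

**Target Circuits.** A *delay circuit* consists of cells $g$ that hold bits $y_g(t)$, and of directed wires $e$ with integer delays $d_e\ge1$. Input cells have no incoming wires and carry the input streams. Every other cell has at least one incoming wire and obeys

$$y_g(t)=f_g\big((y_{g'}(t-d_e))_{e:\,g'\to g}\big),\qquad t\ge1,$$

for an arbitrary Boolean function $f_g$. Loops and parallel wires are allowed. The values at times $t\le0$ form the *history*, which is given. Any non-input cells may serve as outputs. A *synchronous circuit* is a delay circuit with fan-in two in which all delays are 1.

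### 2.1 General Expressiveness of B-type Machines

We assign each cell an integer *rank* $a(g)\ge1$. A cell of low rank will have many copies, so that short paths reach one of them. A cell of high rank will have few copies, and its wires must be slow. For a wire $e$, let $a^-(e)$ and $a^+(e)$ be the smaller and the larger rank of its ends.

**Theorem 2.1 (Random machines contain delay circuits).** *For every $p\in(1/2,1]$, $\Delta$ and $A$, there are $\Lambda$ and $c>0$ with the following property. Suppose that a delay circuit of fan-in at most $\Delta$ has ranks such that*

- *(R1) $d_e\ge a^+(e)$ for all wires, and $a(g)\ge h$ for all input cells;*
- *(R2) $\sum_e\big(2^{-a^-(e)}+d_e4^{-a^+(e)}\big)\le A$;*
- *(R3) $\sum_e d_e\le cN$.*

*Then whp $B(N,p)$ simulates the circuit, for every history, with period $\Lambda$ and latency 0.*

*More precisely, there is an event $\mathcal E$ of probability $1-e^{-\Omega(N)}$, which does not depend on the circuit, such that $\Pr(\mathcal E\text{ and failure})\le e^{-\sqrt N}$. If all ranks exceed $\frac15\log N$, there is no failure on $\mathcal E$.*

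*Proof Outline:* We group units into gadgets of constant size that act as NAND nodes of a random network of large constant degree. In this network, we reserve a block of copies for each gate. The share of the network taken by a block decays exponentially with its rank. Each copy receives a private tree for each incident wire.

Connections that have not yet been revealed then join these trees. For each wire, any half of the source block feeds more than three quarters of the destination block. We repeatedly delete copies that lack a surviving input. Since a gate has at most two inputs, half of every block survives, and the survivors support one another. Appendices A.1–A.4 give the full proof.

**Synchronous Targets.** Giving all original cells the rank $\lceil\log s\rceil$ leads to the next result, whose period does not depend on $N$. It is proved in Appendix A.5.

**Theorem 2.2 (Random machines are universal for circuits).** *For every $p\in(1/2,1]$ there is $c>0$ such that whp the following holds. For all $2\le s\le cN/\log N$, the source $B(N,p)$ simulates every synchronous circuit with $s$ cells, with period $O(\log s)$ and latency $O(\log N)$.*

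**Lower Bound on the Number of Units.** A designed wiring is no better, up to a constant factor.

**Theorem 2.3 (Lower bound for circuits).** *If a wiring of $N$ units simulates every synchronous circuit with at most $s$ cells, with period and latency at most $2^N$, then $s=O(N/\log N)$.*

See Appendix A.7 for the proof.

**Theoretical Insights.** The following calculation shows why we need copies. Let $j=\lfloor\frac15\log N\rfloor$, and reveal the terminals of all units within backward distance $j$ of a given unit. At most $2^{j+2}$ terminals and $2^{j+2}$ units are involved. The probability of meeting an already seen unit twice is thus at most $2^{4j+8}/N^2=o(1/N)$.

Hence whp no unit lies on two distinct directed cycles of length at most $j$. A layout with one unit per gate therefore has period $\Omega(\log N)$ as soon as some gate lies on two short feedback loops. Blocks of copies remove this restriction.

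### 2.2 Existence of Universal Machines

We consider deterministic Turing machines with finitely many work tapes, initially blank, that read one input bit and emit one output bit per step. A simulation has *storage* $k$ if it is correct as long as the machine has visited at most $k$ cells of each tape.

Applied to the usual circuit for a Turing machine, Theorem 2.2 gives storage of order $N/\log N$ and period $O(\log N)$. To remove both logarithms, we keep almost all of the tape in slow wires. We regard a stack as padded with infinitely many blanks at the bottom. Its *height* is the position, counted from the top, of its deepest non-blank symbol, or 0 if there is none.

**Lemma 2.4 (A stack of delay lines).** *Fix a finite alphabet. For every $I\ge1$ there is a delay circuit with levels $0,\dots,I-1$, each of $O(1)$ cells, with the following properties.*

1. *Every wire lies within some level $i$ or joins levels $i$ and $i+1$, and it has delay $2^i$.*
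2. *In each step, level 0 executes one push, pop or idle command and displays the resulting top symbol, as long as the height stays below $2^I$.*

**Theorem 2.5 (Turing's claim).** *For every $p\in(1/2,1]$ and every Turing machine $M$, there are $\Lambda$ and $c>0$ such that whp $B(N,p)$ simulates $M$ with storage $cN$, period $\Lambda$ and latency $\Lambda\lceil\log N\rceil$.*

In particular, $M$ may be a universal machine that receives its program and data through the input stream. A single initial condition then serves all programs.

*Proof Outline:* We replace each tape by two stacks and give level $i$ the rank $\max(1,i)$. Level $i$ contributes $O(2^{-i})$ to (R2), so this sum is bounded independently of the storage. The total delay is linear in the storage, and Theorem 2.1 applies. The lemma and the theorem are proved in Appendix A.6.

**Theorem 2.6 (Limits on storage).** *There is a Turing machine for which every simulation by a wiring of $N$ units has storage $O(N)$. If $p<1/2$, then whp every simulation of this machine by $B(N,p)$ has storage $O(\log N)$.*

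See Appendix A.7 for the proof.

### 2.3 Turing's Original Switch

The switch drawn by Turing outputs the NAND of the signal and a control bit. Depending on the initial condition, the control bit is constant or alternates. The two negations cancel, and (1) becomes

$$x_v(\tau+2)=\bigvee_u\big(x_u(\tau)\wedge b_{uv}(\tau)\big),\qquad b_{uv}(\tau+2)=b_{uv}(\tau),\tag{2}$$

with one term for each intact terminal of $v$. Such a network cannot form the XOR of two input bits. We therefore let $M$ run without input from an initial configuration, which may be encoded arbitrarily in the initial state.

**Theorem 2.7 (Logarithmic storage for the original switch).** *Consider the dynamics (2).*

1. *For every $p\in(1/2,1]$ and $M$ there is $c>0$ such that whp $B(N,p)$ reproduces the output of $M$ from every initial configuration, as long as the computation is confined to $c\log N$ cells per tape.*
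2. *There is a machine $M$ that has, for every $k$, a computation on $k+O(1)$ cells whose output cannot be reproduced by any wiring with fewer than $2^{(k-1)/2}$ units.*

*Proof Outline:* The first part embeds one gate for each configuration. The second uses that (2) is a Boolean matrix iteration, which becomes periodic after $O(N^2)$ moments. Details are in Appendix A.8.

## 3 Conclusions

We have proved that Turing's unorganised machines can be made universal by switching off connections. With the corrected switch, random wiring costs only a constant factor in storage and speed, plus a logarithmic latency. With the original switch, the cost in units is exponential. The constant slowdown comes from representing gates by blocks of copies, which allows a network without interlocking short cycles to run a target that depends on them. Whether a simple training rule can find such masks, as Turing hoped, remains open.

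## References

- Boldi, P. and Vigna, S. Fibrations of graphs. *Discrete Mathematics* 243, 2002.
- Burkholz, R. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
- Copeland, B. J. and Proudfoot, D. On Alan Turing's anticipation of connectionism. *Synthese* 108, 1996.
- Draganić, N., Krivelevich, M. and Nenadov, R. Rolling backwards can move you forward: on embedding problems in sparse expanders. arXiv:2007.08332, 2020.
- Friedman, J. and Pippenger, N. Expanding graphs contain all small trees. *Combinatorica* 7, 1987.
- Gadhikar, A., Mukherjee, S. and Burkholz, R. Why random pruning is all we need to start sparse. *ICML*, 2023. arXiv:2210.02412.
- Glock, S., Munhá Correia, D. and Sudakov, B. Hamilton cycles in pseudorandom graphs. arXiv:2303.05356, 2023.
- Hennie, F. C. and Stearns, R. E. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13, 1966.
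- Lund, B. and Xu, C. Embedding edge-colored graphs in expanders with roll-back. arXiv:2501.14286, 2025.
- Malach, E., Yehudai, G., Shalev-Shwartz, S. and Shamir, O. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.
- Norton, C. C. Universal construction and exact self-reproduction in ternary McCulloch-Pitts networks. arXiv:2610.12251, 2026.
- Pippenger, N. and Fischer, M. J. Relations among complexity measures. *Journal of the ACM* 26, 1979.
- Ríos-Wilson, M. and Theyssier, G. Intrinsic simulations and universality in automata networks. arXiv:2209.09527, 2022.
- Schwarz, Š. On a sharp estimation in the theory of binary relations on a finite set. *Czechoslovak Mathematical Journal* 20, 1970.
- Teuscher, C. *Turing's Connectionism*. Springer, 2002.
- Turing, A. M. Intelligent machinery. National Physical Laboratory report, 1948. Reprinted in *The Essential Turing*, Oxford University Press, 2004.
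- von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- Wang, X., Jiang, X. and Pattavina, A. Efficient designs of optical LIFO buffer with switches and fiber delay lines. *IEEE Transactions on Communications* 59, 2011.

## A Appendix

### A.1 From In-Degree Two to Large Constant Degree

We use some auxiliary coin flips in this section. They serve only to select a subnetwork of the source.

**Lemma A.1.** *For $p\in(1/2,1]$ there are constants $L$ and $\nu>0$ such that, with probability $1-e^{-\Omega(N)}$, revealing some of the terminals yields a set $V$ of $n\ge\nu N$ units, called nodes. The unrevealed terminals define three independent random sets of arcs on $V$, called classes 1, 2 and 3, with the following properties.*

1. *For each class and all $S,T\subseteq V$, the probability that the class has no arc from $S$ to $T$ is at most $\exp(-5000|S||T|/n)$.*
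2. *Suppose that each node selects no incoming arc, or one incoming arc, or one of class 1 and one of class 2. Then there is a mask under which $x_z(\tau+L)=\neg\bigwedge_{z'}x_{z'}(\tau)$, where $z'$ ranges over the tails of the arcs selected by $z$.*

**Proof.** Fix $\theta\in(1/2,p)$, and put $\mu=2\theta>1$ and $\eta=1-\theta/p$. In a Galton–Watson tree with offspring distribution $\mathrm{Bin}(2,\theta)$, generation $\rho$ has mean size $\mu^\rho$ and second moment $O(\mu^{2\rho})$. Generations $0,\dots,\rho$ together have mean size $O(\mu^\rho)$.

By the Paley–Zygmund and Markov inequalities, there are $\beta>0$ and $C\ge1$, independent of $\rho$, such that the following holds with probability at least $\beta$: generation $\rho$ has at least $\mu^\rho/2$ members, and generations $0,\dots,\rho$ have at most $C\mu^\rho$ in total. Call such a tree *successful*.

*Stars.* Let $K$ be a constant, chosen below. Fix a set $W$ of $\lfloor\eta N/2\rfloor$ units and reveal their first terminals. A *hub* is a unit outside $W$ to which at least $K$ of these terminals are attached. By the Poisson limit, the expected number of hubs is at least $2\gamma N$ for some $\gamma=\gamma(p,K)>0$. Changing one terminal changes this number by at most one. So there are at least $\gamma N$ hubs with probability $1-e^{-\Omega(N)}$, by the bounded differences inequality.

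Choose an even constant $\rho$ so large that $\mu^\rho\ge4$ and

$$n_0:=\lfloor\eta N/(6C\mu^\rho)\rfloor\le\gamma N.$$

Take $n_0$ hubs. The *star* of such a hub consists of $K$ units of $W$ whose first terminals are attached to it. The stars are disjoint. Mark $W$ and the chosen hubs as used.

*Trees.* From each of the two terminals of each chosen hub, in turn, we explore a tree backwards. On revealing a terminal, we may accept the unit it is attached to if that unit is unused. An accepted unit is marked as used. The first accepted unit forms generation 0, and we reveal both terminals of every accepted unit in a generation below $\rho$. We abandon the tree if its size would exceed $C\mu^\rho$.

At most $\eta N/2+3C\mu^\rho n_0\le\eta N$ units are ever used. Each revealed terminal is therefore attached to an unused unit with conditional probability at least $p(1-\eta)=\theta$. By an extra coin flip, we make the acceptance probability exactly $\theta$.

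The hubs then obtain two successful trees independently, each with probability at least $(\theta\beta)^2$. By Chernoff's bound, with probability $1-e^{-\Omega(N)}$ at least $n=\lfloor(\theta\beta)^2n_0/2\rfloor$ hubs do so. Let $V$ consist of $n$ of them.

*Arcs.* Generation $\rho$ of a successful tree has at least $\mu^\rho$ terminals, all unrevealed. Let $P=\lfloor\mu^\rho/2\rfloor$. For each $z\in V$, assign $P$ of these terminals in its first tree to class 1, another $P$ in its first tree to class 3, and $P$ in its second tree to class 2. Such a terminal defines an arc $z'\to z$ if it is attached to a unit in the star of $z'$.

The classes are independent, and a class has no arc from $S$ to $T$ with probability

$$(1-pK|S|/N)^{P|T|}\le\exp(-D|S||T|/n),\qquad D=pKPn/N.$$

The quantity $Pn/N$ is bounded below by a positive constant that depends only on $p$. We can thus choose $K$ so that $D\ge5000$.

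*Dynamics.* For a selected arc $z'\to z$, include in the mask the path from $z'$ through its star unit and through the tree to $z$. This path has $\rho+2$ interior units. Each of them has exactly one terminal in the mask, because at most one arc is selected per tree. They apply an even number of negations, so part 2 holds with $L=\rho+3$. ∎

Let $m=\lfloor n/40\rfloor$. We define $\mathcal E$ as the event that the construction succeeds and that

$$\text{for all }S,T\subseteq V\text{ of size }m\text{, classes 1 and 2 each have an arc from }S\text{ to }T.\tag{3}$$

Since $m\ge n/41$, condition (3) fails with probability at most $2\cdot4^n\exp(-5000n/41^2)\le2e^{-n}$.

### A.2 Growing and Pruning Trees

Assume (3). We use three *types*, $\mathrm{out}$, $\mathrm{in}_1$ and $\mathrm{in}_2$. Let $\Gamma(v,\mathrm{out})$ be the set of heads of class-1 arcs leaving $v$. Let $\Gamma(v,\mathrm{in}_i)$ be the set of tails of class-$i$ arcs entering $v$.

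A *typed tree* is a rooted tree on distinct nodes in which each child $w$ of a node $v$ has a type $\omega$ with $w\in\Gamma(v,\omega)$. The number $d(v,\omega)$ of children of $v$ of type $\omega$ must be at most 2. Outside the tree, we set $d(v,\omega)=0$.

**Lemma A.2.** *There is a family of typed trees, called good, that depends only on classes 1 and 2 and has the following properties.*

1. *Some one-node tree is good.*
2. *If a good tree has at most $10m$ nodes and contains a node $v$ with $d(v,\omega)<2$, then $v$ can be given a new child of type $\omega$ so that the tree remains good.*
3. *Removing a childless non-root node from a good tree leaves a good tree.*

**Proof.** For a set $X$ of pairs $(v,\omega)$, let $\Gamma(X)$ be the union of the sets $\Gamma(v,\omega)$, and let $V(X)$ be the set of nodes occurring in $X$. If $|X|\ge3m$, then some type occurs $m$ times, and (3) gives

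$$|\Gamma(X)|>n-m.\tag{4}$$

Let $Y$ be a largest set with $|Y|<3m$ and $|\Gamma(Y)\setminus V(Y)|\le3|Y|$. Put $V'=V\setminus V(Y)$. Call $X$ *small* if $V(X)\subseteq V'$ and $|X|\le6m$.

Every nonempty small $X$ satisfies $|\Gamma(X)\cap V'|>3|X|$. Otherwise $Z=X\cup Y$ would satisfy $|\Gamma(Z)\setminus V(Z)|\le3|Z|$, and hence $|\Gamma(Z)|\le4|Z|<36m$. By (4), we would have $|Z|<3m$, contradicting the choice of $Y$.

Call a typed tree on $U\subseteq V'$ good if, for all small $X$,

$$\Phi(X):=|(\Gamma(X)\cap V')\setminus U|-\sum_{(v,\omega)\in X}\big(2-d(v,\omega)\big)\ge0.$$

The expansion just proved gives part 1.

Adding a child $w$ of type $\omega$ to $v$ changes $\Phi(X)$ by

$$\mathbf 1[(v,\omega)\in X]-\mathbf 1[w\in\Gamma(X)].\tag{5}$$

This is never positive. Removing a leaf therefore cannot decrease $\Phi$, which gives part 3.

For part 2, call a small set *tight* if $\Phi(X)=0$. A small set with $|X|\ge3m$ has $\Phi(X)>n-m-3m-10m-12m>0$, so tight sets have fewer than $3m$ elements. The union of two tight sets is thus small. It is also tight, because $\Phi$ is submodular and nonnegative on small sets.

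Let $X^*$ be the union of all tight sets that do not contain $(v,\omega)$. Then $X^*$ is tight. Since $\Phi(X^*\cup\{(v,\omega)\})\ge0$ and $d(v,\omega)<2$, there is a node

$$w\in(\Gamma(v,\omega)\cap V')\setminus(U\cup\Gamma(X^*)).$$

For this $w$, the change (5) vanishes on every tight set and is at least $-1$ on the other sets. Adding $w$ therefore preserves goodness. ∎

### A.3 Blocks of Copies in a Network with Feedback

A *plan* is a directed multigraph of in-degree at most two, with loops allowed and without isolated vertices. Its vertices are *gates* $g$ with integer ranks $r(g)\ge1$. Its edges are *links* $e$ with integer lengths $\ell_e\ge1$. We define $r^\pm(e)$ in the same way as $a^\pm(e)$.

A *realization* of a plan consists of a selection of arcs as in Lemma A.1 and of labels $(g,j)$, $j\ge0$, on some of the nodes, such that:

- Every gate $g$ has at least one *copy*, that is, a node labelled $(g,0)$.
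- A node labelled $(g,j)$ with $j\ge1$ selects exactly one arc, whose tail is labelled $(g,j-1)$.
- A copy of $g$ selects one arc for each link $e:g'\to g$, whose tail is labelled $(g',\ell_e-1)$. It selects no other arcs.

Call a gate *heavy* if $r(g)\le\frac15\log n$, and *light* otherwise. A link is light if both its ends are light, and heavy otherwise.

**Lemma A.3.** *Fix classes 1 and 2 so that (3) holds. Suppose that a plan satisfies $\ell_e\ge13r^+(e)$ for all links, and*

$$\sum_e\Big(2^{-r^-(e)}+\ell_e4^{-r^+(e)}+\frac{\ell_e}{n}\Big)\le\frac1{1000}.\tag{6}$$

*Then, with probability at least $1-\exp(-n^{3/5})$ over class 3, the plan has a realization in which every light gate has exactly one copy. If all gates are light, such a realization always exists.*

**Proof.** Put $q_g=\lceil n4^{-r(g)}\rceil$ for heavy gates and $q_g=1$ for light gates. Put $F_e=n2^{-r^-(e)}$ for heavy links and $F_e=m$ for light links.

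If $g$ is an end of $e$, then $F_e\ge q_g$. Define $k_{g,e}=\lceil\log(F_e/q_g)\rceil$. Then

$$F_e\le q_g2^{k_{g,e}}<2F_e,\qquad k_{g,e}\le5r(g).\tag{7}$$

Indeed, $k_{g,e}\le2r(g)$ for heavy $g$, and $k_{g,e}\le\log n<5r(g)$ for light $g$.

*Step 1: Reserving the blocks.* We grow one good tree by Lemma A.2 and check its size in Step 3. Start with a path of $\sum_gq_g$ nodes of type out, and give each of them one further out-child. Partition these children into blocks $Q_g$ of sizes $q_g$. The path has no further role.

For the $i$-th link $e$ entering $g$, give each $z\in Q_g$ a child of type $\mathrm{in}_i$, called its *$e$-inlet*.

Suppose that $\delta\ge1$ links leave $g$. Grow from each $z\in Q_g$ a balanced binary tree of type out, always of the same shape, with one leaf for each such link $e$. This leaf is the *$e$-outlet* of $z$. If $\delta=1$, it is $z$ itself. By (6), we have $\delta2^{-r(g)}\le1$, so the outlet has depth $j_e\le r(g)$.

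*Step 2: Reserving the paths.* Process the links $e:g'\to g$ one at a time. By (7),

$$s_e:=\ell_e-j_e-k_{g',e}-k_{g,e}-2\ge13r^+(e)-11r^+(e)-2\ge0.$$

If $r(g')\ge r(g)$, extend each $e$-outlet by a path of length $s_e$ and type out. Otherwise extend each $e$-inlet by a path of length $s_e$ and type $\mathrm{in}_1$. The padding is thus placed at an end of larger rank.

From each $e$-outlet, or the end of its extension, grow a complete binary tree of type out and depth $k_{g',e}$. From each $e$-inlet, or the end of its extension, grow a complete binary tree of type $\mathrm{in}_1$ and depth $k_{g,e}$.

An arc from a leaf of the first kind, belonging to $z'\in Q_{g'}$, to a leaf of the second kind, belonging to $z\in Q_g$, completes a directed path from $z'$ to $z$ of length exactly $\ell_e$.

If $e$ is light, each of the two trees has at least $m$ leaves, so (3) supplies such an arc of class 1. We keep the resulting path and remove the rest of the two binary trees, leaf by leaf. We then say that $z'$ *feeds* $z$ along $e$.

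If $e$ is heavy, we keep all its trees. We say that $z'$ feeds $z$ along $e$ if there is such an arc of class 3.

*Step 3: Counting nodes.* Step 1 uses at most four nodes per member of $Q_g$ and per link end at $g$. This is at most $8(1+n2^{-r^-(e)})$ nodes per link.

In Step 2, a heavy link uses at most $\ell_e(1+n4^{-r^+(e)})$ nodes for padding. By (7), it uses at most $8F_e=8n2^{-r^-(e)}$ nodes for its binary trees. A light link retains at most $\ell_e$ nodes.

Since $\ell_e\ge8$, the number of retained nodes is at most $16n$ times the sum in (6), and hence at most $m$. The light link being processed needs at most $8m$ temporary nodes. The tree therefore stays within the size allowed by Lemma A.2.

*Step 4: Half of a block feeds most of the next.* The tree is independent of class 3. Consider a heavy link $e:g'\to g$, and write $\alpha=n4^{-r^-(e)}\ge n^{3/5}$. Both blocks have size at most $2\alpha$, and $F_e^2/n=\alpha$.

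Let $S\subseteq Q_{g'}$ and $T\subseteq Q_g$ satisfy $|S|\ge q_{g'}/2$ and $|T|\ge q_g/4$. Their trees for $e$ have at least $F_e/2$ and $F_e/4$ leaves, respectively. By Lemma A.1, the probability that no member of $S$ feeds a member of $T$ is at most $e^{-625\alpha}$.

There are at most $2^{4\alpha}$ pairs $(S,T)$, and at most $n$ links. So, with probability at least $1-\exp(-n^{3/5})$, every link $e:g'\to g$ has the following property:

> $(*)$ If $S\subseteq Q_{g'}$ and $|S|\ge q_{g'}/2$, then fewer than $q_g/4$ members of $Q_g$ are not fed along $e$ by a member of $S$.

For light links, $(*)$ holds by construction.

*Step 5: A self-supporting set of copies.* Put $Q_g^0=Q_g$. Let $Q_g^{j+1}$ consist of those members of $Q_g$ that, for every link $e:g'\to g$, are fed along $e$ by a member of $Q_{g'}^j$. By monotonicity, these sets decrease with $j$.

At most two links enter a gate. Hence $(*)$ gives $|Q_g^j|\ge q_g/2$ for all $g$ and $j$, by induction. The sets therefore stabilize at nonempty sets $Q_g^\infty$.

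For each $z\in Q_g^\infty$ and each link $e:g'\to g$, choose a member of $Q_{g'}^\infty$ that feeds $z$, and select the arcs of a corresponding path. Label the members of $Q_g^\infty$ by $(g,0)$. Label an interior node of a chosen path by the gate at which the path starts and by its distance from the start.

An interior node of type out selects only the arc from its parent, and all paths through it give it the same label. An interior node of type $\mathrm{in}_i$ lies on only one chosen path. A copy selects only the arcs from its inlets, which have different classes. This is a realization. ∎

### A.4 Proof of Theorem 2.1

**Dynamics of a realization.** We measure time in units of $L$ moments, so that the nodes obey (1). Put $\tilde x_z(\tau)=x_z(\tau)\oplus(\tau\bmod2)$. By De Morgan's law, $\tilde x_z(\tau)$ is the AND of the selected values $\tilde x_{z'}(\tau-1)$ if $\tau$ is odd, and their OR if $\tau$ is even. In particular, a node that selects one arc passes $\tilde x$ on unchanged.

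Given a plan and arbitrary values $\xi_w(\tau)$ for its gates $w$ at times $\tau\le0$, define for $\tau\ge1$

$$\xi_w(\tau)=\begin{cases}\bigwedge_{e:\,w'\to w}\xi_{w'}(\tau-\ell_e)&\tau\text{ odd},\\[2pt] \bigvee_{e:\,w'\to w}\xi_{w'}(\tau-\ell_e)&\tau\text{ even}.\end{cases}\tag{8}$$

For an input gate, which will have a single copy, $\xi_w$ is instead the prescribed signal $\tilde x$ of that copy.

Initialize each node labelled $(w,j)$ to $\xi_w(-j)$. Induction on $\tau$ shows that this node satisfies $\tilde x(\tau)=\xi_w(\tau-j)$ for all $\tau\ge0$. It remains to express the circuit in the form (8).

**The plan.** Discard input cells that have no wires. Each remaining input cell becomes an input gate.

For every other cell $g$, write $f_g$ and $\neg f_g$ as formulas over literals, using AND and OR gates of fan-in one or two and an OR gate at the root. Constants can be written as $y\vee\neg y$ and $y\wedge\neg y$. The sizes of these formulas are bounded in terms of $\Delta$, and their gates have depth at most $R=R(\Delta)\ge1$, where roots have depth 0.

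The plan contains all these gates. *Internal* links are the edges between gates of one formula. For each occurrence of a literal, an *external* link comes from the appropriate root of the source cell, or from its input gate.

Let $b\ge1$ be an integer, chosen below, and put $\lambda=14b(R+1)$. Give all gates of cell $g$ the rank $b\,a(g)$. A formula gate $w$ of depth $j$ in cell $g$ gets the offset

$$\sigma_w=14b\,a(g)\,j+\mathbf 1[w\text{ is an AND gate}].$$

Its value for step $t$ will appear at time $\lambda t-\sigma_w$. Since $\lambda$ is even, (8) applies the correct operation at that time.

Roots have offset 0. An input unit is held at $u_t$ at both times $\lambda t-1$ and $\lambda t$, so its gate satisfies $\xi(\lambda t)=u_t$ and $\xi(\lambda t-1)=\neg u_t$. It thus supplies the positive literal with offset 0 and the negative literal with offset 1.

An internal link $w'\to w$ in cell $g$ gets length $\sigma_{w'}-\sigma_w$. This lies between $13b\,a(g)$ and $\lambda a(g)$.

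An external link into $w$ that represents a wire $e$ gets length $\lambda d_e+\sigma'-\sigma_w$, where $\sigma'\in\{0,1\}$ is the offset of the literal. By (R1), this lies between $13b\,d_e$ and $2\lambda d_e$. Every link therefore satisfies $\ell\ge13r^+$.

**Checking (6).** Charge each external link to its wire, and the internal links of a cell to one wire entering that cell. Each wire is charged at most $C_\Delta$ times, for a constant $C_\Delta$. A link charged to $e$ contributes at most

$$2\lambda\big(2^{-ba^-(e)}+d_e4^{-ba^+(e)}+d_e/n\big)$$

to (6). For internal links, this uses $a4^{-ba}\le2^{-ba}$ and $a^-(e)\le a(g)\le d_e$.

Since $ba\ge a+b-1$, conditions (R2) and (R3) bound the sum in (6) by

$$2\lambda C_\Delta\big(2^{1-b}A+c/\nu\big).$$

As $\lambda$ is linear in $b$, we can make this at most $1/1000$ by choosing first $b$ and then $c$.

Lemma A.3 now applies on $\mathcal E$, with failure probability at most $\exp(-n^{3/5})\le e^{-\sqrt N}$. Input gates have rank at least $h$, so they are light and have one copy. If all cell ranks exceed $\frac15\log N$, then all gates are light and no failure occurs.

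**Initial state and correctness.** For $t\le0$, give roots and input gates the literals of the circuit's history at the times $\lambda t-\sigma'$.

A non-root gate $w$ of cell $g$ may have $\lambda t-\sigma_w\le0$ for some $t\ge1$. Since $\sigma_w<\lambda a(g)$, this implies $t<d_e$ for every wire entering $g$. The value of its subformula for step $t$ then depends only on the history, and we assign this value to $\xi_w(\lambda t-\sigma_w)$. All other values at nonpositive times are arbitrary.

By induction on time, $\xi_w(\lambda t-\sigma_w)$ is the value of the subformula at $w$ for every step $t\ge1$. As $\lambda t$ is even, each copy of the root for $f_g$ has the actual state $y_g(t)$ at moment $L\lambda t$. The theorem follows with $\Lambda=L\lambda$. ∎

### A.5 Proof of Theorem 2.2

Let $a=\lceil\log s\rceil\le h$ and $J=\lceil h/a\rceil$. We turn the synchronous circuit, with values $y_g$, into a delay circuit with values $Y_g$.

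Input cells get rank $h$, and their wires get delay $a(J+1)$. All other cells get rank $a$, and the wires between them get delay $a$.

Add a *start cell* of rank $h$ with history 0, constant function 1 and a dummy loop of delay $h$. Each original non-input cell receives a wire of delay $aJ$ from the start cell, and a loop of delay $a$. It repeats its own value if the start wire delivers 0, and applies its original function otherwise.

Set $Y_g(0)=y_g(0)$, and hold each input bit for $a$ steps. At times $a,2a,\dots,Ja$, the original non-input cells retain their initial values. Induction then gives

$$Y_g(a(t+J))=y_g(t)\qquad(t\ge0)$$

for these cells.

The new circuit has fan-in four and at most $5s$ wires, each with $a^+(e)\le d_e\le3a^+(e)$. Each wire contributes at most $4\cdot2^{-a}\le4/s$ to (R2), so $A=20$ suffices. The total delay is at most $15sh$, which gives (R3) if $c$ is small enough. Theorem 2.1 yields period $\Lambda a$ and latency $\Lambda aJ=O(\log N)$.

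If $s>N^{1/3}$, all ranks exceed $\frac15\log N$, so all these circuits are simulated on $\mathcal E$. There are only $\exp(O(N^{1/3}\log N))$ synchronous circuits with $s\le N^{1/3}$ cells. A union bound with failure probability $e^{-\sqrt N}$ covers them. ∎

### A.6 Proofs of Lemma 2.4 and Theorem 2.5

**Proof of Lemma 2.4.** The state $s_i(t)$ of level $i$ consists of a buffer of one to three symbols, a mode, and a command for level $i+1$. The mode is *pull* or *spill*. The level displays the top of its buffer. Its state is computed from

- its own state $s_i(t-2^i)$;
- the command in $s_{i-1}(t-2^{i-1})$, or the external command of step $t$ if $i=0$;
- the symbol displayed by $s_{i+1}(t-2^i)$.

A fictitious level $I$ always displays a blank. In the history, every buffer holds one blank, every mode is pull, and every command is idle. These rules have the required wire delays.

*Lanes.* The times in one residue class modulo $2^i$ form a *lane* of level $i$. At time $t$, a lane reads a lane of level $i+1$ at time $t-2^i$. Its command reaches that same lane at its next update, at time $t+2^i$.

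Thus each lane has two child lanes, which it visits alternately and which no other lane visits. At each visit, it sees the display of the child after all earlier commands, and it issues the child's next command.

*Update rule.* A lane first applies the command it has received to the top of its buffer. It then proceeds as follows.

1. If the mode is pull and the buffer has fewer than two symbols, it appends the visited child's displayed symbol to the bottom of the buffer and commands a pop.
2. If the mode is spill and the buffer has more than two symbols, it removes the bottom symbol and commands the visited child to push it.
3. Otherwise it changes its mode and commands idle.

After each update, the buffer has size 1 or 2 in pull mode, and size 2 or 3 in spill mode. Indeed, in pull mode the received command leaves a size in $\{0,1,2,3\}$. Sizes 0 and 1 are increased, while sizes 2 and 3 change the mode. In spill mode it leaves a size in $\{1,2,3,4\}$. Sizes 3 and 4 are decreased, while sizes 1 and 2 change the mode.

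*Correctness.* The commands received by a lane define an ideal stack, initially blank. We claim that a lane of level $i$ displays the top of this stack as long as its height has stayed below $2^{I-i}$. This holds for $i=I$, and we use downward induction on $i$.

While its children display correctly, a lane maintains the following invariant. Its ideal stack consists of the buffer, followed by the alternating interleaving of the ideal stacks of its children. In pull mode, the interleaving begins with the child to be visited next. In spill mode, it begins with the other child.

Rule 1 moves the first symbol of the interleaving into the buffer. Rule 2 moves a buffer symbol to the front of the interleaving. In both cases, the leading child and the next child to be visited both change, so the mode remains correct. Under rule 3, only the next child changes, and the mode changes with it. This proves the invariant.

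Since the buffer is nonempty, position $j$ in a child's stack corresponds to a position of at least $2j$ in the parent's stack. The children's heights therefore stay below $2^{I-i-1}$, and they keep displaying correctly. The claim follows, and level 0 gives the lemma. ∎

**Proof of Theorem 2.5.** Represent each tape by its scanned symbol, kept in the finite control, and by two stacks for the parts to its left and right. A step of $M$ needs the two displayed symbols and at most one command per stack. With storage $k=\lfloor cN\rfloor$, all heights are at most $k$. Use Lemma 2.4 with $I=\lfloor\log k\rfloor+1$.

Merge the control, the output bit and level 0 of all stacks into one finite automaton, encoded in $O(1)$ cells with unit-delay wires. Connect the input cell and a start cell, as in Appendix A.5, to this automaton by wires of delay $h$. The automaton idles until the start signal arrives. It performs step $t$ of $M$ at time $t+h$.

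Give the input and start cells rank $h$, and the cells of level $i$ rank $\max(1,i)$. The fan-in is bounded in terms of $M$. Condition (R1) holds because $2^i\ge i+1$. Up to a factor that depends on $M$, the sum in (R2) is at most

$$1+h4^{-h}+\sum_{i\ge0}\big(2^{-i}+2^i4^{-i}\big)=O(1).$$

The total delay is $O(2^I+h)=O(k+h)$, so (R3) holds if $c$ is small enough. Theorem 2.1 gives a constant period $\Lambda$, and output $t$ appears at moment $\Lambda t+\Lambda h$. ∎

### A.7 Proofs of the Lower Bounds

**Proof of Theorem 2.3.** We may assume $s\ge8$. Let $k$ be the largest power of two with $4k\le s$. For a permutation $\pi$ of $\{1,\dots,k\}$, the stream

$$\bigvee_{i=1}^k\big(u_{t-i}\wedge u_{t-k-\pi(i)}\big)$$

is computed, with a delay independent of $\pi$, by $4k$ cells: an input cell, a shift register of length $2k$, $k$ AND cells, and a balanced tree of $k-1$ OR cells. Inputs with exactly two ones show that these $k!$ processes are distinct.

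The mask, the initial state, the input and output units, the period and the latency determine the simulated process. There are $2^{O(N)}$ choices for them. Hence $k\log k=O(N)$, and $s=O(N/\log N)$. ∎

**Proof of Theorem 2.6.** Take a machine that reads its input in pairs. A pair $(1,b)$ appends $b$ to its tape, and the first pair that begins with 0 makes it replay the tape. It stores a word of $k$ bits in $k+O(1)$ cells.

Call a unit an *ancestor* of $v$ if it has a directed path, possibly of length 0, to $v$. After $2k$ steps, the joint state of the ancestors of the output unit must distinguish all $2^k$ words. So the output unit has at least $k$ ancestors. This proves the first statement.

Suppose that a unit has more than $k$ ancestors. A backward breadth-first search from it then reveals the terminals of at least $k$ units, and at least $k$ of the first $2k$ terminals are intact. For $p<1/2$, this has probability $e^{-\Omega(k)}$. By a union bound, whp every unit has $O(\log N)$ ancestors. ∎

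### A.8 Proof of Theorem 2.7

**Part 1.** Use constant control bits and observe only even moments. Each unit then computes the OR of its inputs in the mask. The constructions of Lemmas A.1 and A.3 depend only on the wiring. A realization therefore runs (8), with OR at all times and with $x$ in place of $\tilde x$.

On $k$ cells per tape, $M$ has $s=2^{O(k)}$ configurations. For each configuration, take a gate that computes the OR of the gates of its predecessors. Add an output gate that computes the OR of the configurations whose next output is 1. If exactly the gate of the initial configuration is on, this network follows the computation while it stays within the $k$ cells.

Replace each nonempty OR by a tree of fan-in at most two, in which every input is $J=\lceil\log s\rceil+1$ links from the root. Discard isolated gates; an identically zero output can be read from a unit that is switched off entirely. Each configuration feeds at most two ORs, so the resulting plan has at most $2sJ$ links.

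Give all gates rank $r=Ck$ and all links length $13r$. For a large integer constant $C$, and $k=\lfloor c\log N\rfloor$ with $c$ small, condition (6) holds. Lemma A.3 gives a realization whp. It performs one step of $M$ every $26rJL$ moments, and the same mask serves all initial configurations.

**Part 2.** We use the following theorem of Schwarz (1970): for every Boolean $N\times N$ matrix $G$, the sequence of Boolean powers $G^j$ is periodic for $j\ge(N-1)^2+1$.

By (2), the states at even moments arise by iterating one Boolean matrix, and the states at odd moments by iterating another. The whole state sequence is thus periodic from moment $2N^2+1$ on. Any output read from the states at moments $\Lambda t+\kappa$ is then periodic for $t\ge2N^2+1$.

Let $M$ increment a $k$-bit counter from zero, emit 0 until the counter overflows, and emit 1 forever afterwards. Its first $2^k$ outputs are 0. Such an output can be periodic from step $2N^2+1$ on only if $2^k\le2N^2$, that is, only if $N\ge2^{(k-1)/2}$. ∎
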